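# LEARNED HYPEREDGE WEIGHTS MATCH THE LOW-DEGREE LIMIT OF ROBUST LEARNING IN HYPERGRAPH BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurately can an efficient learner classify nodes after an adversary has rewritten a hypergraph, and how does the answer depend on the number of labels? We study $m$-uniform block models with $N$ nodes, about $M$ hyperedges, and finitely many classes and feature values. The adversary inserts up to $aM$ hyperedges and deletes up to $bM$, where $a$ may exceed one. Then $n$ random nodes are labeled. We define risk levels $V_2\ge\dots\ge V_m$ through attacks that make the labels within a hyperedge $t$-wise independent given partial information about each node. Let the mean degree be $N^\alpha$ and let $n=N^{1-\beta}$, where $\alpha>0$, $0<\beta\le1/2$, and $\alpha/\beta$ is not an integer. For every $b$ and all but countably many $a$, a polynomial-time learner that reweights hyperedges comes arbitrarily close to $V_t$, with $t=\min\{m,2+\lfloor\alpha/\beta\rfloor\}$. No low-degree polynomial learner does better. The two bounds thus meet on a staircase in the sample size. On a homophilous family with even $m$, an insertion budget below $2$ leaves unit-weight propagation uninformative up to vanishing spectral error. For fixed $t$, learned weights withstand budgets of order $m^{\lfloor t/2\rfloor}$.

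## 1 INTRODUCTION

A hypergraph convolutional network (HGCN) passes messages through a weighted sum of hyperedges, and the weights can be trained (Zhou et al., 2006; Feng et al., 2019). Anonymous (2026) bounds the adversarial generalization gap of these networks and separates native propagation from clique expansion by their Lipschitz constants. In that analysis, trainable hyperedge weights appear as a cost. A gap bound does not say how small the adversarial risk can be, since even a constant predictor has no expected gap. It leaves open what learned weights gain, and what more labels buy.

We answer both questions for block models. An attacker can concede partial information about each node while arranging that no $t$ labels within a hyperedge reveal anything more. A learner can detect correlations among $t$ labels by keeping the hyperedges with $t-2$ labeled members, weighting them by those labels, and propagating along the remaining pairs. At mean degree $d$, this produces a graph of degree about $d(n/N)^{t-2}$. We show that these two strategies meet at the same risk, including its constant.

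**Contributions.** The paper proves three results.

- **Separation on a homophilous family.** For even $m$, the unit-weight operator becomes uninformative, up to vanishing spectral error, at insertion budget $2-2/m$. Learned weights achieve error at most about $a/(2(m-1))$ whenever $d\gg\log N$ and $n\to\infty$. For $a\ge1$ and fixed $t$, the level $V_t$ has order $\min\{1,a^{1/\lfloor t/2\rfloor}/m\}$ (Theorem 1).
- **A polynomial-time learner for all budgets.** In every fixed block model, learned weights attain $V_t$, up to arbitrarily small slack in budget and risk, once $n\to\infty$ and $d(n/N)^{t-2}\gg\log N$ (Theorem 2).
- **A matching low-degree bound.** Sufficiently far below the threshold for order $t+1$, low-degree learners cannot beat $V_t$, up to the same slack (Theorem 3). The exponents of the thresholds match when $n\ge\sqrt N$, and also for smaller $n$ when $t$ is even (Corollary 1).

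## 2 Related Work

**Propagation and robust recovery.** Stability analyses bound adversarial generalization gaps for graph and hypergraph networks (Cao et al., 2025; Anonymous, 2026). For graph block models, Makarychev et al. (2016) and Liu & Moitra (2022) control the error caused by corruptions up to constant factors. Hopkins et al. (2026) approach the uncorrupted optimum at bounded degree when the corrupted fraction is sufficiently small. Charikar et al. (2017) and Meister & Valiant (2018) use a few trusted observations to overcome an adversarial majority. We require growing degree, allow arbitrary constant budgets, and identify the value at which the efficient upper bound and the low-degree lower bound meet.

**Limited independence and proof techniques.** The link between $t$-wise independence and the density $N^{(t+1)/2}$ comes from planted and random constraint satisfaction (Feldman et al., 2018; Kothari et al., 2017). Reweighting a semirandom graph toward an expander appears in Cheng & Ge (2018). Our refinement loop is of the kind used in multicalibration and graph regularity (Hébert-Johnson et al., 2018; Dwork et al., 2023). Lemma 3 is related to Alon et al. (2003), and Lemma 5 adapts the local-to-global argument of Barak et al. (2011). The lower bound is a Poisson version of the cumulant method of Schramm & Wein (2022). The polynomial test in Appendix D is the standard way to bound atoms of $t$-wise independent laws (Benjamini et al., 2012).

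## 3 Preliminaries and Learning Framework

### 3.1 Hypergraph and Block Model

**Hypergraph and notation.** The nodes are $[N]$. Hyperedges are $m$-element sets and may be repeated. With incidence matrix $H$, diagonal weights $W_e$, and weighted degrees $D_v$, the native operator and the loopless clique operator are

$$\mathbf P=\tfrac1mD_v^{-1/2}HW_eH^\top D_v^{-1/2},\qquad \mathbf P^{CE}=(m\mathbf P-I)/(m-1).$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\omega|$ for the mass of a nonnegative measure.

**Block model.** The feature–label pairs $(x_v,y_v)$ are independent with law $\pi$ on a finite set $\mathcal X\times[k]$. Let $\lambda:[k]^m\to[0,\Lambda]$ be symmetric, with mean one under independent labels. Given the features and labels, each $m$-set $e$ independently receives $\mathrm{Poisson}(\theta\lambda(y_e))$ copies, where $\theta=m!M/N^m$. The mean degree is asymptotic to $d=mM/N$.

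We identify a hypergraph with a symmetric measure on $[N]^m$, in which each copy of a hyperedge gives mass $1/(m!M)$ to each of its orderings. The clean measure is $\mu$ and the attacked measure is $\nu$.

### 3.2 Threat Model and Risk

An **$(a,b)$-attack** sees the clean hypergraph, the features, and all labels. With probability $1-o(1)$, it inserts at most $(a+o(1))M$ hyperedges and deletes at most $(b+o(1))M$. A uniformly random set $S$ of $n$ nodes is drawn afterwards.

The learner sees the attacked hypergraph, all features, and the labels on $S$. Unlike in Anonymous (2026), it never sees the clean hypergraph, which a transductive learner could simply store. It outputs $f_v\in\mathbb R^k$ for every node, and its risk is

$$\mathcal R=\mathbb E\,\frac1N\sum_v\mathcal L(f_v,y_v).$$

The general results hold for either of two losses. The **classification loss** is $1-f_v(y_v)$, where $f_v$ must be a probability vector. The **squared loss** is $\|f_v-\mathbf e_{y_v}\|^2$.

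### 3.3 The Two-Stage Learner

A *typing* is a map $\tau$ from nodes to a finite set such that $\tau(v)$ determines $x_v$. Let $\hat p_{\tau(v)}$ be the vector of label frequencies among all nodes with the type of $v$, and put

$$\Phi(\tau)=\frac1N\sum_v\|\hat p_{\tau(v)}\|^2\in[0,1].$$

Write $t=2h+\ell$, with integers $h\ge1$ and $\ell\ge0$. The main case is $h=1$. Split the nodes uniformly at random into groups $U_1,\dots,U_J$ whose sizes differ by at most one. For a signed measure $\omega$ and $g\in[J]^\ell$, define the *slice* matrix, indexed by $\mathbf u,\mathbf v\in[N]^h$, as

$$G_g[\omega](\mathbf u,\mathbf v)=N^hJ^\ell\,\omega\big(\{\mathbf u\}\times\{\mathbf v\}\times U_{g_1}\times\dots\times U_{g_\ell}\times[N]^{m-t}\big).$$

Let $\Pi$ be the matrix of the same size with all entries $N^{-h}$.

**Definition 1 (Reweight and Refine).** *The learner uses $J=\Theta(N/n)$ and constants $\epsilon,\zeta,\sigma,c,T,T'$, fixed in Appendix B.3.*

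1. **Reweight.** *Solve the following semidefinite program to additive accuracy $\epsilon$. The variables are a symmetric measure $\omega$, a number $R\ge0$, and symmetric matrices $K_g$. Matrix inequalities are entrywise.*

$$\max\ |\omega|-\epsilon R\quad\text{subject to}\quad 0\le\omega\le\nu,\quad G_g[\omega]\le K_g,\quad\|K_g-R\Pi\|\le\zeta R\ \text{ for all }g.\tag{1}$$

2. **Refine.** *Start from $\tau(v)=x_v$ and repeat the following $T$ times.*
   - *Draw $T'$ independent uniform pairs $(g,\mathbf w)\in[J]^\ell\times[N]^{h-1}$, and read the labels in the selected groups.*
   - *For each pair and each $\pm1$-valued function $\chi$ of $(\tau(v_1),\dots,\tau(v_m),y_{v_{2h+1}},\dots,y_{v_t})$, compute a singular value decomposition of $G_g[\chi\omega]$.*
   - *Each left singular vector $\phi$ with singular value at least $\sigma$ gives a candidate $\psi$. To obtain $\psi(v)$, clip $N^{h/2}\phi(v,\mathbf w)$ to $[-4/c,4/c]$ and round toward zero to a multiple of $c/4$.*
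   - *Estimate $\Phi((\tau,\psi))$ for every candidate from fresh labeled nodes. Replace $\tau$ by the best refinement $(\tau,\psi)$, if there is one.*

3. **Predict.** *Estimate the label frequencies of each type from fresh labeled nodes, and output the prediction that minimizes the estimated loss.*

Appendix B.3 shows how the sample $S$ supplies all the requested labels.

For the lower bound, let $Y_e$ be the observed multiplicity of $e$. A learner has **degree $D$** if $\frac1N\sum_v\mathbb E\|f_v-\tilde f_v\|^2\to0$ for some polynomials $\tilde f_v$ of degree at most $D$ in $(Y_e)$. Their coefficients may depend arbitrarily on the features, the labeled sample, and internal randomness.

### 3.4 Assumptions A1–A4

Limits are taken as $N\to\infty$. Put $q=\max\{n/N,N^{-1/2}\}$.

- **A1 (Fixed model).** The quantities $m,k,\pi,\lambda,a,b$ and $t\in\{2,\dots,m\}$ are fixed, and $M\to\infty$.
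- **A2 (Sample size).** $n\to\infty$ and $n=o(N)$.
- **A3 (Above the threshold for order $t$).** For some integer $1\le h\le t/2$, we have $M(n/N)^{t-2h}/(N^h\log N)\to\infty$. For $h=1$ this says $d(n/N)^{t-2}\gg\log N$.
- **A4 (Below the threshold for order $t+1$).** Either $t=m$, or the degree $D\ge1$ satisfies $D^{m+2}dq^{t-1}\to0$.

### 3.5 Key Composite Quantities

A **scheme** has two parts. The first is a law $\varpi$ of a pair $(\tau,y)$, where $\tau$ takes finitely many values and determines a feature $x$ with $(x,y)\sim\pi$. Write $p_\tau$ for the law of $y$ given $\tau$. The second is a symmetric function $\rho\ge0$ of $m$ such pairs, which represents the hyperedge intensity after the attack.

Under $\varpi^{\otimes m}$, the *insertion cost* is $\mathbb E(\rho-\lambda)_+$ and the *deletion cost* is $\mathbb E(\lambda-\rho)_+$. The scheme is **$t$-hidden** if

$$\mathbb E[\rho\mid\tau_1,\dots,\tau_m,y_1,\dots,y_t]=\mathbb E[\rho\mid\tau_1,\dots,\tau_m].$$

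Equivalently, given the types in an attacked hyperedge, any $t$ of its labels are independent with laws $p_{\tau_i}$. The *Bayes risk* of the scheme is $\mathbb E\min_f\mathbb E[\mathcal L(f,y)\mid\tau]$. Define

$$V_t(a,b)=\sup\{\text{Bayes risk of a $t$-hidden scheme with costs at most }(a,b)\}.\tag{2}$$

The set is nonempty because $\tau=(x,y)$ and $\rho=\lambda$ cost nothing. The value does not involve $N$. It is nondecreasing in the budgets and nonincreasing in $t$.

Finally, let $z$ be a symmetric nonnegative measure on $m$ type–label pairs, with marginals denoted by the same letter. Its *discrepancy* relative to $\varpi$ is

$$\Delta(z)=\sum_{\boldsymbol\tau,y_1,\dots,y_t}\big|z(\boldsymbol\tau,y_1,\dots,y_t)-p_{\tau_1}(y_1)\,z(\boldsymbol\tau,y_2,\dots,y_t)\big|,\tag{3}$$

where $\boldsymbol\tau=(\tau_1,\dots,\tau_m)$. For a typing $\tau$, let $\omega^\tau$ be the image of $\omega$ under $v\mapsto(\tau(v),y_v)$. Its discrepancy is computed with $\hat p$.

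## 4 Main Results

We first evaluate the risk levels on one family. We then give the upper and lower bounds for general block models.

### 4.1 Separation on a Homophilous Family

**Theorem 1 (Unit Weights and Learned Weights).** *Take two equiprobable classes, no features, the classification loss, and $\lambda=2^{m-1}\mathbf 1\{y_1=\dots=y_m\}$.*

*(i) Let $m$ be even, $a\ge2-2/m$, $d/\log N\to\infty$, and $n=o(N)$. There are an $(a,0)$-attack and a random matrix $\bar{\mathbf P}$ such that $\|\mathbf P-\bar{\mathbf P}\|\to0$ in probability at $W_e=I$, and every classifier computed from $\bar{\mathbf P}$ and the labeled sample has risk at least $1/2-o(1)$.*

*(ii) For all $a\ge0$,*

$$\min\Big\{\frac12,\frac{a-1}{2m}\Big\}\le V_2(a,0)\le\frac a{2(m-1)}.$$

*(iii) For $a\ge1$ and $2\le t\le m$, we have $V_t(a,0)=\Theta\big(\min\{1,a^{1/\lfloor t/2\rfloor}/m\}\big)$, with constants depending only on $t$.*

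*(iv) For $a\le2^{m-1}-1$, the value $V_m(a,0)$ is the unique $\delta\in[0,1/2]$ with $(1+2\delta)^m-2^{m-1}(2\delta)^m=1+a$.*

The proof is in Appendix D.

**Remark 1 (What the separation measures).** *Part (i) also applies to $\mathbf P^{CE}$. It defeats every method that must tolerate a fixed small spectral error in the unit-weight operator. It does not cover methods that decode hyperedges from exact matrix entries. By comparison, the budget at which $V_t$ reaches $1/2$ lies in $[m-1,m+1]$ for $t=2$, has order $m^{\lfloor t/2\rfloor}$ for fixed $t$, and equals $2^{m-1}-1$ for $t=m$.*

### 4.2 Polynomial-Time Upper Bound

The first stage forces every slice to lie below an expander while discarding little clean mass. The second stage then makes progress unless the reweighted hypergraph is already nearly $t$-hidden. The proofs are in Appendix B.

**Lemma 1 (Reweighting).** *Assume A1–A3, and fix $\epsilon,\zeta>0$ and $J=\Theta(N/n)$. Under any $(a,b)$-attack, with probability $1-o(1)$, the first stage returns $R\le R_0:=(a+2)/\epsilon+1$ and*

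$$|(\omega-\mu)_+|\le a+o(1),\qquad|(\mu-\omega)_+|\le b+\epsilon(\Lambda+1)+o(1).$$

**Lemma 2 (Refinement).** *For $0<\gamma\le1$, set*

$$\sigma=\frac{\gamma}{4k^{2h}},\qquad\zeta=\frac{\sigma^2}{4R_0^2},\qquad c=\frac{\sigma^3}{8R_0^3}.$$

*Take any feasible point of (1) with $R\le R_0$. Each matrix in the second stage gives at most $16R_0^4/\sigma^4$ candidates. If $\Delta(\omega^\tau)>\gamma$, then with probability at least $\sigma c^2/(16R_0)$, one draw of $(g,\mathbf w)$ gives a candidate that raises $\Phi$ by at least $c^4/256$.*

**Theorem 2 (Adversarial Risk of Learned Weights).** *Assume A1–A3. For every fixed $\eta>0$, the constants in Definition 1 can be chosen so that the learner runs in polynomial time and, under every $(a,b)$-attack,*

$$\limsup\mathcal R\le V_t(a+\eta,b)+\eta.$$

**Remark 2 (Relation to propagation).** *Let $h=1$, and consider nodes outside the selected groups. Between two fixed types, the off-diagonal entries of $G_g[\chi\omega]$ are those of $HW_eH^\top$ for signed weights $W_e$. These weights depend on $\omega$ and on the types, groups, and revealed labels of the hyperedge's members. For $h>1$, the matrices act on tuples of nodes. The constants in the running time are very large, and we make no claim that gradient descent finds these weights.*

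### 4.3 Low-Degree Lower Bound

**Theorem 3 (Low-Degree Adversarial Risk).** *Assume A1, A2, and A4, and let $0<\eta\le a$. There is an $(a,b)$-attack under which every degree-$D$ learner satisfies*

$$\liminf\mathcal R\ge V_t(a-\eta,b)-\eta.$$

*If $t=m$, this holds for every learner.*

**Corollary 1 (The Staircase).** *Fix a block model and assume A2. Let $d=N^{\alpha+o(1)}$ and $q=N^{-\beta+o(1)}$, where $\alpha,\beta>0$ and $\alpha/\beta$ is not an integer. Put*

$$t=\min\{m,\,2+\lfloor\alpha/\beta\rfloor\}.$$

*Suppose that $n\ge\sqrt N$, or that $n\le\sqrt N$ and $t$ is even. There is $c_0>0$ such that the following hold for every $b\ge0$, all but countably many $a>0$, and every $\eta>0$.*

- *A polynomial-time learner has $\limsup\mathcal R\le V_t(a,b)+\eta$ under every $(a,b)$-attack.*
- *Some $(a,b)$-attack forces $\liminf\mathcal R\ge V_t(a,b)-\eta$ on every learner of degree $N^{c_0}$.*

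Appendix C proves both statements. For $t<m$, the lower bound is unconditional for low-degree learners, but it is only evidence of hardness for other polynomial-time algorithms.

**The graph case.** When $m=2$ there is a single step, and the lower bound covers all learners.

**Proposition 1 (Exact Robust Error for Two Communities).** *Let $m=2$, with uniform labels in $\{\pm1\}$, no features, and $\lambda=1+\lambda_0y_1y_2$ for $0<\lambda_0\le1$. Assume A2, $d/\log N\to\infty$, and $0<a=b\le\lambda_0/2$. The asymptotic minimax classification risk over all learners is*

$$\tfrac12\big(1-\sqrt{1-2a/\lambda_0}\big),$$

*and polynomial-time learners come arbitrarily close to it.*

## 5 Conclusion

In the regimes of Corollary 1, the adversarial risk attained by learned hyperedge weights coincides with the low-degree limit. The degree and the sample size select an integer $t$, and Equation (2) then gives the risk. The number of labels affects this limit only by determining how many members of a hyperedge can be tested jointly. We have not resolved odd $t$ with fewer than $\sqrt N$ labels, the transitions between steps, or the performance of HGCNs trained by gradient descent.

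## Reproducibility Statement

The results are theoretical. Appendix A states the external results used, apart from textbook facts, and Appendices A–D contain the proofs.

## A Technical Lemmas

### A.1 Cited Results

**Hoffman's bound (Hoffman, 1952).** For each matrix $A$ there is a constant $C$ with the following property. If $z\ge0$ and the set $\{z'\ge0:Az'=r\}$ is nonempty, then it contains a point with $\|z'-z\|_1\le C\|Az-r\|_1$. The constant does not depend on $r$.

**Matrix Bernstein (Tropp, 2012).** Let $Y_e$ be independent Poisson variables and $B_e$ symmetric $p\times p$ matrices, with $\|B_e\|\le L$ and $\|\sum_e(\mathbb EY_e)B_e^2\|\le v$. Then

$$\Pr\Big(\Big\|\sum_e(Y_e-\mathbb EY_e)B_e\Big\|>x\Big)\le2p\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big).\tag{4}$$

This form follows from the bounded case by binomial approximation. If the $B_e$ are nonnegative with row sums at most $L$, and $\sum_e(\mathbb EY_e)B_e$ has row sums at most $C$, we may take $v=CL$.

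**Poisson isometry (Last & Penrose, 2011).** Let $Z$ have independent $\mathrm{Poisson}(\theta_0)$ coordinates, and let $\nabla_e$ be the forward difference in coordinate $e$. Every polynomial $g$ satisfies

$$\mathbb Eg(Z)^2=\sum_{\boldsymbol\alpha}\frac{\theta_0^{|\boldsymbol\alpha|}}{\boldsymbol\alpha!}\big(\mathbb E\nabla^{\boldsymbol\alpha}g(Z)\big)^2,\tag{5}$$

where the sum runs over multi-indices.

**Small sample spaces (Alon et al., 1986).** For $j,h\ge1$, some linear subspace of $\mathbb F_2^j$ with at most $2(2j)^h$ elements has uniform marginals on every set of at most $2h+1$ coordinates.

### A.2 Repairing an Approximate Scheme

**Lemma 3.** *For every $\varpi$ whose types have positive probability and every symmetric nonnegative measure $z$, there is a $t$-hidden $\rho$ with $\|\rho\varpi^{\otimes m}-z\|_1\le C_1\Delta(z)$. The constant $C_1$ depends only on $m$ and $k$.*

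*Proof.* Replace the labels by independent ones, one coordinate at a time. By symmetry and marginalization, each replacement costs at most $\Delta(z)$. Thus, for every $t$-set $I\subseteq[m]$,

$$\sum_{\boldsymbol\tau,y_I}\Big|z(\boldsymbol\tau,y_I)-z(\boldsymbol\tau)\prod_{i\in I}p_{\tau_i}(y_i)\Big|\le t\Delta(z).$$

For each $\boldsymbol\tau$, consider the nonnegative measures on $[k]^m$ whose $t$-marginals all equal $z(\boldsymbol\tau)\prod_{i\in I}p_{\tau_i}$. This set contains a product measure, and its constraint matrix depends only on $m,k,t$. Apply Hoffman's bound to $z(\boldsymbol\tau,\cdot)$ and sum over $\boldsymbol\tau$.

The resulting measure vanishes whenever some $p_{\tau_i}(y_i)=0$, so it has a density with respect to $\varpi^{\otimes m}$. Averaging over coordinate permutations makes it symmetric, preserves the marginal identities, and does not increase its distance from $z$. ∎

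### A.3 Absorbing a Small Deletion Budget

**Lemma 4.** *For $a,b\ge0$ and $0<\eta\le1$, there is $\eta'>0$ with $V_t(a+\eta',b+\eta')\le V_t(a+\eta,b)+\eta$.*

*Proof.* Take a $t$-hidden scheme with costs at most $(a+\eta',b+\eta')$, where $\eta'\le\eta/2$.

If $b>0$, add $\eta/2$ to $\rho$. The insertion cost rises by at most $\eta/2$. The deletion cost becomes at most $(1-\eta/(2\Lambda))(b+\eta')$, which is at most $b$ for small $\eta'$.

Now let $b=0$. Implicit constants below depend only on $m,k,\Lambda,a$. Fix a small $\kappa_0>0$, put $\kappa_{j+1}=\kappa_0\kappa_j^m$ and $j_0=\lceil k/\kappa_0\rceil$, and require $\eta'\le\kappa_{j_0}$.

The coordinates of one vector $p_\tau$ meet at most $k$ of the intervals $(\kappa_{j+1},\kappa_j]$. Hence, for some $j<j_0$, the types with a coordinate in this interval have total probability at most $\kappa_0$. Call $(\tau,y)$ *exceptional* if $\tau$ is such a type or $p_\tau(y)\le\kappa_{j+1}$. Exceptional pairs have probability $O(\kappa_0)$.

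Make each exceptional pair a type of its own. This lowers the Bayes risk by $O(\kappa_0)$. Each remaining posterior moves by $O(\kappa_{j+1})$, and its nonzero coordinates exceed $\kappa_j$.

Restrict $\rho\varpi^{\otimes m}$ to tuples with no exceptional pair. Each surviving type tuple loses a fraction $O(\kappa_{j+1})$ of its mass, because its one-label marginals were the $p_{\tau_i}$. The restriction therefore has discrepancy $O(\kappa_{j+1})$ for the new types. Lemma 3 gives a $t$-hidden $\rho'$ within that distance.

On each type tuple with no exceptional type, add to $\rho'$ the constant $\max(\lambda-\rho')_+$, taken over label patterns of positive probability. Each such pattern has conditional probability at least $\kappa_j^m$, so the total added mass is at most

$$\kappa_j^{-m}\big(\eta'+O(\kappa_{j+1})\big)=O(\kappa_0).$$

On all other type tuples, set the intensity to $\Lambda$, at cost $O(\kappa_0)$. The result is $t$-hidden, needs no deletions, and has insertion cost at most $a+O(\kappa_0)$. Take $\kappa_0$ small enough. ∎

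### A.4 Signed Subgraphs of Expanders

**Lemma 5.** *Suppose $|F|\le K$ entrywise, $\|K-R\Pi\|\le\zeta R$, $R\le R_0$, and $\zeta\le\min\{1,\sigma^2/(4R_0^2)\}$. Then $\|F\|\le2R_0$, and $F$ has at most $16R_0^4/\sigma^4$ singular values that are at least $\sigma$.*

*Proof.* Entrywise domination gives $\|F\|\le\|K\|\le2R_0$. Suppose there are $j\ge1$ such singular values. Let $x_u,z_v\in\mathbb R^j$ be the rows of the corresponding left and right singular vector matrices. Then

$$\sum_u\|x_u\|^2=\sum_v\|z_v\|^2=\sum_{u,v}\langle x_u,z_v\rangle^2=j.$$

Put $Q_{uv}=\langle x_u,z_v\rangle^2/(\|x_u\|\|z_v\|)$, with $0/0=0$. This is the inner product of $x_u^{\otimes2}/\|x_u\|$ and $z_v^{\otimes2}/\|z_v\|$, so $Q$ has nuclear norm at most $j$. Since $0\le Q_{uv}\le|\langle x_u,z_v\rangle|$, we also have $\langle\Pi,Q\rangle\le\|Q\|_F\le\sqrt j$. By Cauchy–Schwarz,

$$(j\sigma)^2\le\Big(\sum K_{uv}|\langle x_u,z_v\rangle|\Big)^2\le\Big(\sum K_{uv}\|x_u\|\|z_v\|\Big)\langle K,Q\rangle\le2R_0j\cdot R_0(\sqrt j+\zeta j).$$

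Thus $\sigma^2/2\le2R_0^2/\sqrt j$. ∎

## B Proof of the Upper Bound

### B.1 Proof of Lemma 1

Couple the clean hypergraph inside a Poisson hypergraph $\mu^+\ge\mu$ with constant rate $\theta\Lambda$. Condition on the groups, and put $K_g^+=G_g[\mu^+]$.

The group sizes tend to infinity. So $\mathbb EK_g^+(\mathbf u,\mathbf v)=(1+o(1))\Lambda N^{-h}$, uniformly over $g$ and over entries indexed by $2h$ distinct nodes. The remaining entries are zero and form an $O(1/N)$ fraction. Hence $\|\mathbb EK_g^+-\Lambda\Pi\|_F=o(1)$, and the row sums of $\mathbb EK_g^+$ are at most $2\Lambda$ for large $N$.

One hyperedge contributes a symmetric nonnegative matrix whose entries sum to at most $L=N^hJ^\ell/M$. By A3, $L\log N\to0$. Inequality (4) and a union bound over the polynomially many slices show that, with probability $1-o(1)$,

$$\|K_g^+-\Lambda\Pi\|\le\zeta\Lambda\quad\text{for all }g.$$

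Also $|\nu|\le a+2$ with probability $1-o(1)$. The zero point is feasible for (1), so the returned objective is at least $-\epsilon$. This gives $R\le R_0$.

Let $\mu^\circ\le\min\{\mu,\nu\}$ be the measure of the surviving clean hyperedges. Since $\max\{\omega,\mu^\circ\}\le\omega+\mu^+$, the point

$$\big(\max\{\omega,\mu^\circ\},\ R+\Lambda,\ (K_g+K_g^+)_g\big)$$

is feasible. Near-optimality gives $|(\mu^\circ-\omega)_+|-\epsilon\Lambda\le\epsilon$. Together with $|\mu-\mu^\circ|\le b+o(1)$, this proves the second mass bound. The first follows from $\omega\le\nu$. ∎

### B.2 Proof of Lemma 2

We have $|G_g[\chi\omega]|\le G_g[\omega]\le K_g$, so Lemma 5 bounds the number of candidates.

Suppose $\Delta(\omega^\tau)>\gamma$. Some choice $s_1,\dots,s_{2h}$ of the first $2h$ labels contributes more than $4\sigma$ to (3). Put $r(v)=\mathbf 1\{y_v=s_1\}-\hat p_{\tau(v)}(s_1)$, and define

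$$f(\mathbf u)=r(u_1)\prod_{i=2}^h\mathbf 1\{y_{u_i}=s_i\},\qquad f'(\mathbf v)=\prod_{i=1}^h\mathbf 1\{y_{v_i}=s_{h+i}\}.$$

Let $\chi$ record the signs of the corresponding terms of (3). Because the groups partition the nodes,

$$\mathbb E_g\,N^{-h}f^\top G_g[\chi\omega]f'=\int f(v_1,\dots,v_h)\,f'(v_{h+1},\dots,v_{2h})\,\chi\,d\omega>4\sigma.$$

The quantity averaged on the left is at most $2R_0$. It is therefore at least $2\sigma$ with probability at least $\sigma/R_0$. Fix such a $g$.

Singular values below $\sigma$ contribute at most $\sigma$ to this quantity. So the projection of $f$ onto the other left singular vectors has norm at least $\sigma N^{h/2}/(2R_0)$. By Lemma 5, one of these vectors satisfies $|\langle\phi,f\rangle|\ge cN^{h/2}$.

The function $N^{h/2}\phi$ has mean square one. Clipping and rounding each change it by at most $c/4$ in mean absolute value. Writing $\psi_{\mathbf w}$ for the candidate obtained from $\mathbf w$, we get

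$$\mathbb E_{\mathbf w}\Big|\frac1N\sum_v\psi_{\mathbf w}(v)r(v)\Big|\ge c/2.$$

The absolute value is at most $4/c$, so it is at least $c/4$ with probability at least $c^2/16$.

For such a $\mathbf w$, let $\tau'=(\tau,\psi_{\mathbf w})$. The candidate is constant on each new type, so we may replace $r(v)$ in the last sum by $\hat p_{\tau'(v)}(s_1)-\hat p_{\tau(v)}(s_1)$. Orthogonality of conditional expectations and Cauchy–Schwarz give

$$\Phi(\tau')-\Phi(\tau)=\frac1N\sum_v\|\hat p_{\tau'(v)}-\hat p_{\tau(v)}\|^2\ge\frac{(c/4)^2}{(4/c)^2}=\frac{c^4}{256}.\qquad∎$$

### B.3 Proof of Theorem 2

**Constants.** We may assume $\eta\le1$. Take $\eta'$ from Lemma 4 applied with $\eta/2$. Set

$$\epsilon=\frac{\eta'}{3(\Lambda+1)},\qquad\gamma=\min\Big\{1,\frac{\eta'}{3C_1}\Big\}.$$

Take $R_0,\sigma,\zeta,c$ from Lemmas 1 and 2, and let $T=\lceil512/c^4\rceil+1$. If $|\nu|>a+2$, the learner outputs uniform predictions. Otherwise $R\le R_0$, and every typing it constructs has at most a constant number $L_0$ of types.

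Choose the constant $T'$ so that $T'$ draws all fail in Lemma 2 with probability at most $\eta/(32T)$. The number of candidates per round is then bounded. The potential $\Phi$ is a uniformly continuous function of the type–label frequency table. A constant number of fresh uniform labeled nodes therefore estimates it within $c^4/1024$ for all candidates, except with probability $\eta/(32T)$. Likewise, a constant number in the last step gives expected excess risk at most $\eta/4$ over the best prediction from the final typing.

**Supplying the labels.** The learner reads at most a constant number $C_0\ge1$ of groups and constantly many single nodes. With $J=\lceil2C_0N/n\rceil$, this is at most $n$ nodes for large $N$. The groups and all requests can be drawn in advance, independently of the data.

Draw them, and then apply a node permutation chosen uniformly among those that map the requested set into $S$. Since $S$ is uniform, this permutation is uniform and independent of the earlier draws and the data. The permuted groups and requests have the required joint law, and all requested labels are available.

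**Running time.** Program (1) has polynomial size. It may be restricted to the bounded region $R\le R_0$, and it is strictly feasible in the weights of the observed hyperedges. It can thus be solved to accuracy $\epsilon$ in polynomial time. The second stage uses constantly many singular value decompositions.

**Some typing has small discrepancy.** Except with probability $\eta/16$, every round that starts with $\Delta(\omega^\tau)>\gamma$ raises $\Phi$ by at least $c^4/512$. Since $\Phi\le1$, some typing $\tau$ in the sequence has $\Delta(\omega^\tau)\le\gamma$. Later typings refine it, so their empirical Bayes risks are no larger.

**That typing yields a scheme.** Let $\hat\varpi$ be the empirical law of $(\tau(v),y_v)$. With probability $1-o(1)$, simultaneously for all typings with at most $L_0$ types,

$$\|\mu^\tau-\lambda\hat\varpi^{\otimes m}\|_1=o(1).\tag{6}$$

To see this, condition on the features and labels and fix a typing. Each entry of $M\mu^\tau$ is a sum of independent Poisson variables with coefficients in $[0,1]$. Its mean is $M$ times the corresponding entry of $\lambda\hat\varpi^{\otimes m}$, up to $O(M/N)$. A deviation of $xM$, for fixed $0<x\le1$, has probability $2e^{-\Omega(x^2M)}$. There are at most $L_0^N$ typings up to renaming, and A3 gives $M/N\to\infty$. This proves (6).

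The empirical law $\hat\pi$ of $(x_v,y_v)$ converges to $\pi$. Multiply $\hat\varpi$ by $\pi(x,y)/\hat\pi(x,y)=1+o(1)$ on its support, obtaining a law $\varpi$ with the correct marginal. This changes the posteriors, the Bayes risk, the discrepancy, and (6) by $o(1)$.

Apply Lemma 3 to $\omega^\tau$. By Lemma 1 and (6), the resulting $t$-hidden scheme has costs at most

$$a+C_1\gamma+o(1)\le a+\eta',\qquad b+\epsilon(\Lambda+1)+C_1\gamma+o(1)\le b+\eta'.$$

By Lemma 4, the empirical Bayes risk of $\tau$ is at most $V_t(a+\eta,b)+\eta/2+o(1)$. The last step adds at most $\eta/4$. The learner's losses are at most $2$, so the failure events add at most $\eta/8+o(1)$. ∎

## C Proof of the Lower Bound

### C.1 The Attack

Choose a $t$-hidden scheme with costs at most $(a-\eta,b)$ and Bayes risk at least $V_t(a-\eta,b)-\eta$. Add $\eta$ to its intensity. It remains $t$-hidden, has costs at most $(a,b)$, and satisfies $\rho\ge\eta$. Constants below may depend on this scheme.

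The attacker draws each $\tau_v$ independently from its conditional law given $(x_v,y_v)$. Write $\lambda_e$ and $\rho_e$ for the two intensities at $e$. The attacker keeps each copy of $e$ with probability $\min\{1,\rho_e/\lambda_e\}$ and inserts $\mathrm{Poisson}(\theta(\rho_e-\lambda_e)_+)$ new copies. By the law of large numbers, this is an $(a,b)$-attack. Given all types and labels, the observed counts $Y_e$ are independent $\mathrm{Poisson}(\theta\rho_e)$ variables.

Condition on all types, on $S$, on its labels, and on the learner's randomness. The other labels are independent with laws $p_{\tau_v}$. Fix $v\notin S$ and a label $s$, and let $r=\mathbf 1\{y_v=s\}-p_{\tau_v}(s)$. We claim that for large $N$, uniformly in the conditioning, every polynomial $f$ of degree at most $D$ satisfies

$$\big(\mathbb E[rf(Y)]\big)^2\le q\,\mathbb Ef(Y)^2.\tag{7}$$

If $t=m$, then $Y$ is independent of $r$, and the left side is zero for every square-integrable $f$. Assume $t<m$ from now on.

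### C.2 Reduction to Cumulants

Write $Y=Z+X$. Here $Z$ has independent $\mathrm{Poisson}(\theta\eta)$ coordinates and is independent of the labels and of $X$. Given the labels, the $X_e$ are independent Poisson variables with means $\xi_e=\theta(\rho_e-\eta)$.

On polynomials, $\mathbb E[f(z+X)\mid y]=e^{\xi\cdot\nabla}f(z)$, where the series terminates. Define the formal power series $A(u)=\mathbb Ee^{\xi\cdot u}$ and $A_r(u)=\mathbb E[re^{\xi\cdot u}]$, and put $g=A(\nabla)f$. Then $g$ has degree at most $D$, and Jensen's inequality gives $\mathbb Eg(Z)^2\le\mathbb Ef(Y)^2$. Moreover,

$$\mathbb E[rf(Y)]=\mathbb E\big[(A_r/A)(\nabla)g(Z)\big].$$

The series $A_r/A$ is the derivative of $\log\mathbb Ee^{xr+\xi\cdot u}$ in $x$ at zero. Its coefficient of $u^{\boldsymbol\alpha}/\boldsymbol\alpha!$ is therefore a joint cumulant $\kappa$ of $r$ and the $\xi_e$. Its constant term is $\mathbb Er=0$. By (5) and Cauchy–Schwarz,

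$$\big(\mathbb E[rf(Y)]\big)^2\le\mathbb Ef(Y)^2\sum_{j=1}^D\frac{(\theta/\eta)^j}{j!}\sum_{e_1,\dots,e_j}\kappa(r,\rho_{e_1},\dots,\rho_{e_j})^2.\tag{8}$$

### C.3 Counting Nonzero Cumulants

Take the Efron–Stein decomposition $\rho_e=\sum_{B\subseteq e}\rho_{e,B}(y_B)$ under $\bigotimes_{u\in e}p_{\tau_u}$, and then substitute the known labels. Each component is bounded by a constant and has mean zero in each of its unlabeled coordinates. Because the scheme is $t$-hidden, $\rho_{e,B}=0$ for $1\le|B|\le t$.

Expand the cumulants in (8) multilinearly. Cauchy–Schwarz costs a factor $2^{mj}$. Constant components contribute nothing, so it remains to sum the squares of

$$\kappa(r,\rho_{e_1,B_1},\dots,\rho_{e_j,B_j}),\qquad|B_i|\ge t+1.\tag{9}$$

The moment–cumulant formula bounds (9) in absolute value by $C^j(j+1)^{j+1}$.

Let $U=\sum_i|B_i\setminus S|$ and $L=\sum_i|B_i\cap S|$, so that $U+L\ge(t+1)j$. Let $w$ be the number of distinct unlabeled nodes other than $v$ in $\bigcup_iB_i$. If (9) is nonzero, two conditions hold.

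- No unlabeled node belongs to exactly one of $\{v\},B_1,\dots,B_j$. Otherwise every moment containing the corresponding factor vanishes. Hence $U\ge2w+1$.
- The sets $\{v\},B_1\setminus S,\dots,B_j\setminus S$ have a connected intersection graph. Otherwise the variables split into two independent families. Hence $w\le U-j$.

Fix $w$ and the sizes of all $B_i\setminus S$ and $B_i\cap S$. There are at most $C^j$ ways to do so. Now choose the $w$ nodes, the unlabeled part of each $B_i$, its labeled part, and the rest of each $e_i$. Since $w+1\le mj$, the number of choices is at most

$$N^w(mj)^{mj}(qN)^LN^{mj-U-L}=(mj)^{mj}q^LN^{mj+w-U}.$$

We have $\theta=(m-1)!\,d/N^{m-1}$. These terms therefore contribute at most

$$(Cj^{m+2}d)^j\,q^L\,N^{-(U-j-w)}$$

to the sum in (8). The second condition and $N^{-1}\le q^2$ give $N^{-(U-j-w)}\le q^{2(U-j-w)}$. The first condition gives

$$L+2(U-j-w)\ge L+U+1-2j\ge(t-1)j+1.$$

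The sum in (8) is thus at most $q\sum_{j\ge1}(CD^{m+2}dq^{t-1})^j$. By A4, this is at most $q$ for large $N$, which proves (7).

### C.4 Proofs of Theorem 3 and Corollary 1

For $v\notin S$, put $\mathbf r=\mathbf e_{y_v}-p_{\tau_v}$. If $f_v$ is a polynomial of degree at most $D$, apply (7) to each coordinate of $f_v-p_{\tau_v}$. Since $x^2-2\sqrt q\,x\ge-q$, we obtain

$$\mathbb E\|f_v-\mathbf e_{y_v}\|^2\ge\mathbb E\|\mathbf r\|^2-kq.$$

Average over nodes and over the conditioning. As $q\to0$, the squared risk is at least the scheme's Bayes risk minus $o(1)$. The triangle inequality in $L^2$ extends this to all degree-$D$ learners.

For classification,

$$1-f_v(y_v)\ge1-\max_sp_{\tau_v}(s)-\langle f_v,\mathbf r\rangle.$$

Replacing $f_v$ by $\tilde f_v$ changes the average of the last term by $o(1)$. The $\tilde f_v$ have bounded average second moment, so (7) makes that average $o(1)$. This proves Theorem 3.

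For Corollary 1, note that $\alpha>\beta(t-2)$. If $n\ge\sqrt N$, then A3 holds with $h=1$. If $n\le\sqrt N$ and $t$ is even, then $\beta=1/2$ and A3 holds with $h=t/2$. When $t<m$, we also have $\alpha<\beta(t-1)$, so A4 holds with $D=\lfloor N^{c_0}\rfloor$ for small $c_0$. Finally, the monotone function $a\mapsto V_t(a,b)$ has only countably many discontinuities. ∎

## D Explicit Families

### D.1 Proof of Theorem 1(i)

Put $a_*=2-2/m$. Split each class uniformly at random into blocks of size $m/2$, leaving $O(1)$ nodes over. For every two blocks with opposite labels, insert $\mathrm{Poisson}(2(m-1)d/N)$ copies of their union. With probability $1-o(1)$, there are $(1+o(1))(N/m)^2$ such pairs and $(a_*+o(1))M$ insertions.

Condition on the labels and the blocks, and first ignore the leftover nodes. Up to uniform factors $1+o(1)$, the entries of $\mathbb EHH^\top/d$ are:

- $1+a_*$ on the diagonal;
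- $a_*$ for distinct nodes in one block;
- $2(m-1)/N$ for nodes in different blocks, whether or not their labels agree.

A leftover node has diagonal entry $1+o(1)$ and off-diagonal entries $O(1/N)$. These off-diagonal entries contribute $O(N^{-1/2})$ in spectral norm.

By (4), $\|HH^\top-\mathbb EHH^\top\|=o(d)$ in probability, which also controls all degrees. Let $B$ be the same-block indicator matrix, with leftover nodes as singletons. Normalizing gives $\|\mathbf P-\bar{\mathbf P}\|\to0$ in probability, where

$$\bar{\mathbf P}=\frac{I+a_*B+2(m-1)\mathbf 1\mathbf 1^\top/N}{m(1+a_*)}.$$

Reveal $B$, the leftover nodes and their labels, and the number of positive blocks. The block labels are then uniformly arranged, with a positive fraction $1/2+o(1)$. The sample reveals $o(N)$ blocks, so every other block is positive with conditional probability $1/2+o(1)$. ∎

### D.2 Upper Bounds in Theorem 1(ii)–(iv)

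Take a $t$-hidden scheme with costs at most $(a,0)$ and Bayes risk $\delta$. Fix the type tuple and put

$$p_i=p_{\tau_i}(+),\qquad\bar p_i=1-p_i,\qquad\delta_i=\min\{p_i,\bar p_i\},\qquad\bar\rho=\mathbb E[\rho\mid\boldsymbol\tau].$$

Then $\mathbb Ep_i=1/2$, $\mathbb E\delta_i=\delta$, and $\mathbb E\bar\rho\le1+a$. Let $z_+=2^{m-1}\prod_ip_i$, $z_-=2^{m-1}\prod_i\bar p_i$, and $z=z_++z_-$.

Put $h=\lfloor t/2\rfloor$. If $F$ is a polynomial of degree at most $h$ in the labels, then $F^2$ has degree at most $t$. Hiddenness and $\rho\ge\lambda$ give

$$\bar\rho\,\mathbb E[F^2\mid\boldsymbol\tau]\ge z_+F(+,\dots,+)^2+z_-F(-,\dots,-)^2.\tag{10}$$

**Part (ii).** Let $w_i=2^{m-1}(\prod_{j\ne i}p_j+\prod_{j\ne i}\bar p_j)$, and take

$$F=z_+-z_-+\sum_iw_i(\mathbf 1\{y_i=+\}-p_i).$$

Both $\mathbb E[F^2\mid\boldsymbol\tau]$ and $z_+F(+,\dots,+)-z_-F(-,\dots,-)$ equal

$$Q=(z_+-z_-)^2+\sum_iw_i^2p_i\bar p_i.$$

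By (10) and Cauchy–Schwarz, $Q\le z\bar\rho$. Also $w_1^2p_1\bar p_1\ge4z_+z_-$ and $w_i\max\{p_i,\bar p_i\}\ge z$, so $Q\ge z^2+z\sum_{i\ge2}w_i\delta_i$. Hence

$$\bar\rho\ge z+\sum_{i\ge2}w_i\delta_i.$$

This also holds when $z=0$, because $w_i\delta_i\le z$. Now $\mathbb Ez=1$, $\mathbb Ew_i=2$, and $w_i$ is independent of $\delta_i$. Taking expectations gives $a\ge2(m-1)\delta$.

**Part (iii).** If all $p_i>0$, take $F=\sum_{|I|=h}\prod_{i\in I}(\mathbf 1\{y_i=+\}/p_i-1)$. Both $\mathbb E[F^2\mid\boldsymbol\tau]$ and $F(+,\dots,+)$ equal $\sum_{|I|=h}\prod_{i\in I}\bar p_i/p_i$. Thus (10) implies

$$\bar\rho\ge2^{m-1}\sum_{|I|=h}\prod_{i\in I}\delta_i\prod_{i\notin I}p_i.$$

This is trivially true if some $p_i=0$. Taking expectations gives $1+a\ge\frac12\binom mh(2\delta)^h$. For $a\ge1$, it follows that $\delta\le2h\,a^{1/h}/m$.

**Part (iv).** For $t=m$, the intensity depends only on the types, so $\bar\rho\ge2^{m-1}\mathbf 1\{z>0\}$. Independently mark coordinate $i$ as plus, minus, or blank, with probabilities $p_i-\delta_i$, $\bar p_i-\delta_i$, and $2\delta_i$. The probability that plus and minus do not both occur is

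$$\prod_i(p_i+\delta_i)+\prod_i(\bar p_i+\delta_i)-\prod_i2\delta_i.$$

It vanishes when $z=0$, so it is at most $\mathbf 1\{z>0\}$. Taking expectations gives $1+a\ge(1+2\delta)^m-2^{m-1}(2\delta)^m$. The right side is strictly increasing on $[0,1/2]$.

### D.3 Lower Bounds in Theorem 1(ii)–(iv)

Let a node's type be blank with probability $2\delta$, independently of its label, and equal to its label otherwise. The Bayes risk is $\delta$.

For part (iv), set $\rho=2^{m-1}$ when the nonblank types agree, and $\rho=0$ otherwise. This attains equality in the preceding bound.

For the other parts, suppose $Q_j$ is a $t$-wise uniform law on $\{\pm1\}^j$ with mass at least $1/c_j$ at the all-plus vector. Averaging over permutations makes it exchangeable. On a tuple with $j$ blank types, set

$$\rho=2^{m-1}c_j\sum_{s=\pm1}\mathbf 1\{\text{all nonblank types equal }s\}\,Q_j(s\,y_{\mathrm{blank}}).$$

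This scheme is $t$-hidden and satisfies $\rho\ge\lambda$. Its insertion cost is $\mathbb Ec_X-1$, where $X\sim\mathrm{Binomial}(m,2\delta)$.

For $t=2$, let $j'$ be the even number in $\{j+1,j+2\}$. On $j'$ signs, choose a uniform constant vector with probability $1/j'$, and a uniform balanced vector otherwise. All correlations of orders one, two, and three vanish. Conditioning the last sign to be plus and keeping the first $j$ signs gives $c_j=j+2$. The cost is $2m\delta+1$, which proves part (ii).

For general $t$, the small sample spaces in Appendix A.1 give $c_0=1$ and $c_j=2(2j)^h$. With $x=2m\delta$, expansion in factorial moments gives $\mathbb EX^h\le h^h\max\{x,x^h\}$. The cost is at most $C_h\max\{x,x^h\}$, where $C_h=2^{h+1}h^h$. For $a\ge1$, take $x=\min\{m,a^{1/h}/C_h\}$. This proves part (iii). ∎

### D.4 Proof of Proposition 1

In a $2$-hidden scheme, $\rho$ depends only on the two types. Put $s_i=\mathbb E[y_i\mid\tau_i]$, so that $\mathbb E|s_i|=1-2\delta$, where $\delta$ is the Bayes risk. Given the types, $\lambda$ equals $1\pm\lambda_0$ with probabilities $(1\pm s_1s_2)/2$. The sum of the two costs therefore satisfies

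$$\mathbb E|\rho-\lambda|\ge\lambda_0\,\mathbb E(1-|s_1s_2|)=\lambda_0\big(1-(1-2\delta)^2\big).$$

For equality, use the types of Appendix D.3, with $\rho=1$ when an endpoint is blank and $\rho=\lambda$ otherwise. The insertion and deletion costs are then equal.

Hence $V_2(a,a)$ has the stated value. The inequality bounds $V_2(a+\eta,a)$ from above, and $V_2(a-\eta,a)\ge V_2(a-\eta,a-\eta)$, so both tend to this value as $\eta\to0$. Theorems 2 and 3 with $t=m=2$ complete the proof. ∎
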